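# Recovering the game from one run of stochastic fictitious play

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limit of a learning process says little about the rewards that drive it: with continuous action sets, each logit equilibrium is shared by an infinite dimensional family of games. We ask whether the path of play says more. An observer sees the actions taken in one run of stochastic fictitious play, and no payoffs. We show that with two players the run determines both reward functions, up to the transformations that leave logit choice unchanged. This holds with probability one under any Gaussian prior on Lipschitz games, and under any prior whatever on a finite dimensional space of games. Play need not converge. For zero-sum games an explicit estimator recovers every Lipschitz game from $n$ rounds with error of order $(\log n)^{-1/4}$, and this rate is optimal. With three players, and in a single population, there are finite dimensional families of games for which no estimator is consistent.

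*JEL classification:* C72; C73; D83; C14

*Keywords:* Stochastic fictitious play; Continuous action set games; Identification; Posterior consistency

## 1. Introduction

Prices, quantities and bids are continuous choices, and an economist usually sees them without seeing the rewards behind them. The theory of learning in games runs in the other direction, from rewards to play. For stochastic fictitious play in finite games this theory is developed by Fudenberg and Kreps [5] and Hofbauer and Sandholm [6]. Perkins and Leslie [11] extend the process to continuous action sets, building on the logit dynamic of Lahkar and Riedel [7]. They prove convergence to logit equilibrium in two-player zero-sum games and in negative definite single population games. Perkins et al. [12] treat a related process in potential games.

We ask the inverse question: does a single run of the process determine the game? The limit of the run does not, since a player's reward can be changed in any way that averages to zero against the opponent's equilibrium strategy. Further information must come from the movement of the beliefs, and in a convergent run this movement dies out.

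Existing work on inference from learning agents does not settle the question. Salmon [15] reports simulations in which learning models are hard to tell apart, and Nekipelov et al. [10] use a no-regret condition to confine bidders' values to a set. The closest results we know concern scalar linear models. Christopeit and Massmann [4] estimate a regression model with adaptive expectations, Bercu and Laulin [2] estimate the memory of a reinforced random walk, and both find logarithmic rates. The general consistency theorem of Lai and Wei [8] requires the smallest eigenvalue of the design matrix to grow faster than the logarithm of the largest. This fails here even in zero-sum games, where information grows like $n$ in some directions and like $\log n$ in others.

We prove three positive results for two players. Firstly, the run determines the game almost surely under any log-concave prior on Lipschitz games, and in particular under any Gaussian prior. Secondly, the same holds under every prior on a finite dimensional space of games. Neither result assumes anything about the long run behaviour of play. Thirdly, we give an explicit estimator for Lipschitz zero-sum games and show that it attains the minimax rate, which is $(\log n)^{-1/4}$.

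The number of players matters. With three players, a three-way interaction can remain undetectable forever. In a single population any two games can be told apart with certainty, and yet one game can be imitated by a random choice among others.

Section 2 sets out the model, and Section 3 shows that the beliefs keep moving in every direction. The two-player results are in Section 4 and the single population results in Section 5. Section 6 gives two examples, including the three-player one, and Section 7 states what remains open. The longer proofs are in Appendices A–D.

## 2. Observing stochastic fictitious play with continuous action spaces

There are two players, each with action set $[0,1]$, and $-i$ is the opponent of Player $i$. The reward $r^i(x,y)$ is Lipschitz continuous, with Player $i$'s own action written first. Logit choice with noise level $\eta>0$ depends only on $r^i/\eta$, and is unaffected by adding a function of the opponent's action. The most an observer can learn is therefore the pair $\theta=(\theta^1,\theta^2)$ given by
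$$\theta^i(x,y):=\eta^{-1}\Big[r^i(x,y)-\int_0^1 r^i(x',y)\,dx'\Big].$$
We call $\theta$ the *game*. The games form a vector space $\Theta\subset C([0,1]^2)^2$. It is the union of the compact convex sets $\Theta_M$ of games whose supremum norm and Lipschitz constant are at most $M$. Unless stated otherwise, positive constants $c,C$ depend only on $M$.

For signed measures $\nu,\nu'$ we write $\theta^i\nu$ for the function $\int\theta^i(\cdot,y)\nu(dy)$, and $\theta^i(\nu',\nu)$ for its integral against $\nu'$. The symbols $\|\cdot\|_2$ and $\operatorname{Var}$ refer to Lebesgue measure.

Let $\Psi(f):=\log\int_0^1e^{f}$. The logit best response to a pair of beliefs $\sigma=(\sigma^1,\sigma^2)$ is $L(\sigma)=(l^1(\sigma),l^2(\sigma))$, with densities
$$l^i(\sigma):=\exp\{\theta^i\sigma^{-i}-\Psi(\theta^i\sigma^{-i})\}.$$
In stochastic fictitious play the actions $x^i_{n+1}$ are drawn independently from $l^i(\sigma_n)$. Here $\sigma^i_n$ is the empirical distribution of $x^i_1,\dots,x^i_n$, and $\sigma_0^i$ is uniform. Let $\mathbb P_\theta$ be the law of the infinite history $\omega$, and let $\mathcal F_n$ be generated by its first $n$ rounds. The log-likelihood is
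$$\ell_n(\theta)=\sum_{k<n}\sum_i\big[\theta^i(x^i_{k+1},\sigma_k^{-i})-\Psi(\theta^i\sigma_k^{-i})\big].\tag{2.1}$$

The second derivative of $\Psi$ is the variance under a logit density. Hence, for functions $f,f'$ bounded by $M$ with logit densities $l,l'$,
$$\mathrm{KL}(l\,\|\,l')\asymp\|\sqrt l-\sqrt{l'}\|_2^2\asymp\|l-l'\|_2^2\asymp\Psi(f)+\Psi(f')-2\Psi\big(\tfrac{f+f'}2\big)\asymp\operatorname{Var}(f-f'),\tag{2.2}$$
where KL is the Kullback–Leibler divergence and $\asymp$ denotes equality up to constant factors. The information that separates $\theta$ from $\theta+g$ is thus measured by
$$G_n(g):=\sum_{k<n}\sum_i\|g^i\sigma_k^{-i}\|_2^2 .$$

**Proposition 2.1.** *$\mathbb P_\theta\ll\mathbb P_{\theta+g}$ if $G_\infty(g)<\infty$ $\mathbb P_\theta$-almost surely, and $\mathbb P_\theta\perp\mathbb P_{\theta+g}$ if $G_\infty(g)=\infty$ $\mathbb P_\theta$-almost surely.*

**Proof.** For two laws that are equivalent on every $\mathcal F_n$, the Kabanov–Liptser–Shiryaev criterion [16, Chapter VII, §6] gives these implications with $G_\infty$ replaced by the sum of the squared Hellinger distances between the one-step conditional laws. Now use (2.2). □

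Perkins and Leslie [11] allow arbitrary initial beliefs with a fixed weight. This changes $\sigma_n$ by $O(1/n)$ in total variation, so by the same criterion it gives a law equivalent to $\mathbb P_\theta$. Our almost sure statements therefore hold for such beliefs, and the observer need not know them.

**Definition 2.2.** *Play* reveals the game *under a prior $\mu$ on $\Theta$ if there is a measurable function $T$ of the history such that $\mathbb P_\theta(T=\theta)=1$ for $\mu$-almost every $\theta$.*

Let $\mathbb P$ be the joint law of $(\theta,\omega)$ and let $\Pi_n\propto e^{\ell_n}\mu$ be the posterior. By martingale convergence, $\Pi_n$ converges almost surely to the conditional law $\Pi_\infty$ of $\theta$ given $\omega$, both weakly and on any fixed Borel set. Play reveals the game exactly when $\Pi_\infty$ is almost surely a point mass.

## 3. Persistent variation of the beliefs

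### 3.1. Tracking an analytic curve

Let $\mathcal H$ be the dual of the Sobolev space $H^1[0,1]$, with norm $\|\cdot\|$. It is a Hilbert space in which the probability measures form a bounded set, and $\|\theta^i\nu\|_\infty\le C\|\nu\|$. Given a round $K\ge1$, let $z$ solve
$$s\,z'(s)=L(z(s))-z(s),\qquad z(1)=\sigma_K .\tag{3.1}$$
This is the logit best response dynamic in time $\log s$, so $z(s)$ is a pair of probability measures for $s\ge1$ [11, Proposition 4.3].

**Lemma 3.1.** *Let $\theta\in\Theta_M$.*

(i) *There is $\rho\in(0,1)$, depending only on $M$, such that $L(z(s))$ extends to a holomorphic function bounded by $C$ on the disc $|s-1|<\rho$.*

(ii) *For $K\le k\le2K$ we have $\mathbb E_\theta[\|\sigma_k-z(k/K)\|^2\mid\mathcal F_K]\le C/K$. The same bound holds if, for $K\le k<2K$, the actions $x^i_{k+1}$ are instead drawn independently from $l^i(z(k/K))$.*

### 3.2. Variation in every direction

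**Theorem 3.2.** *For every game $\theta$, the following holds $\mathbb P_\theta$-almost surely. For $i=1,2$ and every Lipschitz function $\psi\ne0$,*
$$\sum_n\sigma_n^i(\psi)^2=\infty .$$

The exceptional set does not depend on $\psi$, so $\psi$ may be chosen after seeing the whole run. This is where continuous action sets cause difficulty. The curve $z$ can span infinitely many dimensions, and a well chosen $\psi$ might use it to cancel the sampling noise.

Analyticity limits this cancellation. Over a fixed fraction of the rounds between $K$ and $2K$, the curve is, to the accuracy that matters, a polynomial of degree about $\log K$. The noise at higher frequencies contributes about $1/\log K$ to the sum, and over dyadic $K$ these contributions just diverge. Lemma 3.1 and Theorem 3.2 are proved in Appendix A.

**Corollary 3.3.** *For every game $\theta$, $\mathbb P_\theta$-almost surely $G_\infty(g)=\infty$ for all nonzero $g\in\Theta$. In particular, distinct games have mutually singular laws.*

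**Proof.** If $g^i\neq0$, choose $\phi\in L^2$ such that $\psi:=\int\phi(x)g^i(x,\cdot)\,dx$ is nonzero. Then $\psi$ is Lipschitz and $|\sigma_k^{-i}(\psi)|\le\|\phi\|_2\|g^i\sigma_k^{-i}\|_2$. Apply Theorem 3.2 and Proposition 2.1. □

## 4. Identification of two-player games

Mutual singularity lets an observer decide between two given games. Section 5 shows that it is not enough for choosing among a continuum of games, so further arguments are needed.

### 4.1. Log-concave priors

**Definition 4.1.** *A prior $\mu$ is* log-concave *if $\mu(tA+(1-t)B)\ge\mu(A)^t\mu(B)^{1-t}$ for all compact $A,B$ and all $t\in(0,1)$.*

Every Gaussian measure is log-concave (Borell [3]). The definition therefore covers all Gaussian process priors with Lipschitz sample paths.

**Theorem 4.2.** *Play reveals the game under every log-concave prior on $\Theta$.*

**Proof.** Fix disjoint nonempty compact sets $A,B\subset\Theta_M$, and let $\gamma_n$ be the minimum of $G_n$ on $A-B$. The functions $G_n$ are continuous and increase with $n$. By Corollary 3.3 and compactness, $\gamma_n\to\infty$ almost surely. By (2.1) and (2.2),
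$$\ell_n\big(\tfrac{a+b}2\big)\ge\tfrac12\ell_n(a)+\tfrac12\ell_n(b)+c\gamma_n\qquad(a\in A,\ b\in B).$$
Put $F_A(s):=e^s\mu(A\cap\{\ell_n\ge s\})$, define $F_B$ in the same way, and put $F(s):=e^s\mu(\ell_n-c\gamma_n\ge s)$. Log-concavity gives $F(\frac{s+t}2)^2\ge F_A(s)F_B(t)$. The Prékopa–Leindler inequality on $\mathbb R$ then gives $(\int F)^2\ge\int F_A\int F_B$, which says that
$$\Pi_n(A)\,\Pi_n(B)\le e^{-2c\gamma_n}.$$
Hence $\Pi_\infty(A)\Pi_\infty(B)=0$ almost surely.

Now let $A$ and $B$ range over the intersections of the sets $\Theta_M$, $M\in\mathbb N$, with closed balls whose radii are rational and whose centres lie in a countable dense set. A probability measure on $\Theta$ that charges no two disjoint sets of this countable family is a point mass. □

The use of a prior to weaken the condition of Lai and Wei [8] goes back to work on finite dimensional linear regression; see Rootzén and Sternby [14].

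### 4.2. Arbitrary priors in finite dimensions

**Theorem 4.3.** *Play reveals the game under every prior on a finite dimensional subspace of $\Theta$.*

The proof, in Appendix B, reorders some actions in a late block of rounds. This leaves all later beliefs unchanged and barely moves the limiting posterior. We reorder the actions of Player 1, those of Player 2, and those of both, and take the mixed difference of the log-likelihoods. Each term $\Psi$ in (2.1) involves the history of only one player, so these terms cancel. What remains is a linear function of the game, which must be nearly constant on the support of the posterior.

### 4.3. Two-player zero-sum games

For zero-sum games no prior is needed. Write $u:=r^1/\eta$, $x_k:=x_k^1$ and $y_k:=x^2_k$. Let $\mathcal Z_M$ be the set of functions $u$ with $\iint u=0$ whose supremum norm and Lipschitz constant are at most $M$. Let $p,q$ be the densities of a logit equilibrium, which exists by [11, Proposition 4.2]. The equilibrium equations give
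$$u(x,y)=v(x,y)+\log p(x)-\log q(y)+\text{constant},\tag{4.1}$$
where $v(x,y):=u(x,y)-u(x,q)-u(p,y)+u(p,q)$.

The frequencies of play identify $p$ and $q$. The remaining term $v$ can be read from the covariance between Player 1's actions and her beliefs. Define
$$C_n(\phi,\psi):=\frac1{\tau_n}\sum_{\sqrt n\le k<n}\big[\phi(x_{k+1})-\sigma^1_n(\phi)\big]\big[\sigma^2_k(\psi)-\sigma^2_n(\psi)\big],\qquad \tau_n:=\sum_{\sqrt n\le k<n}\frac1{k+1}.$$

**Proposition 4.4.** *Let $u\in\mathcal Z_M$ and $n\ge3$. If $\phi,\psi$ are Borel functions with $L^2$ norm at most $1$ and supremum norm at most $\log n$, then*
$$\mathbb E_u\Big(C_n(\phi,\psi)-\iint\phi(x)\psi(y)v(x,y)p(x)q(y)\,dx\,dy\Big)^2\le\frac C{\log n}.$$

**Theorem 4.5.** *For every $M>0$ and all large $n$,*
$$c(\log n)^{-1/2}\le\inf_{\hat u}\sup_{u\in\mathcal Z_M}\mathbb E_u\|\hat u-u\|_2^2\le C(\log n)^{-1/2},$$
*where the infimum is over all estimators based on the first $n$ rounds.*

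Both proofs are in Appendix C. Thus $\exp(C\delta^{-4})$ rounds suffice to learn the game with root mean square error $\delta$, and $\exp(c\delta^{-4})$ rounds are necessary.

## 5. Single population games

In the single population process of [11, Section 5] with learning rates $1/n$, there is one reward function and one action per round. The action $x_{n+1}$ is drawn from the logit best response to the empirical distribution of $x_1,\dots,x_n$. The proofs of Theorem 3.2, Corollary 3.3 and Theorem 4.2 apply to this process with the player index deleted. Theorem 4.3, however, fails.

Let $e(x):=\sqrt2(\cos2\pi x,\sin2\pi x)$. For each unit vector $w\in\mathbb R^2$ put
$$\theta_*(x,y):=\tfrac23\,e(x)\cdot e(y),\qquad\theta_w(x,y):=\theta_*(x,y)-\tfrac13\,(w\cdot e(x))(w\cdot e(y)).$$
These games lie in a three dimensional space. Let $\bar{\mathbb P}$ be the law of play in $\theta_w$ when $w$ is drawn uniformly from the circle.

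**Theorem 5.1.** *The law $\mathbb P_{\theta_*}$ is singular with respect to every $\mathbb P_{\theta_w}$, but absolutely continuous with respect to $\bar{\mathbb P}$. Consequently, play does not reveal the game under the prior that gives probability $1/2$ to $\theta_*$ and spreads the rest uniformly over the $\theta_w$.*

The proof is in Appendix D. The idea is that an observer cannot tell whether the direction from which the population approaches equilibrium was favoured by the rewards or selected by early chance. The same ambiguity appears in the representation of Pólya's urn as a mixture of independent sequences. It is also related to the inconsistency of least squares in autoregressions with a repeated explosive root, studied by Phillips and Magdalinos [13].

## 6. Examples

The first example is the continuous matching pennies game of [11, Section 6], in which $r^1(x,y)=\phi(x)\phi(y)$ with $\phi(x)=x-\frac12$. Its logit equilibrium is uniform for every $\eta$, so the limiting frequencies are those of players who ignore rewards altogether. Here $v=u$, and Proposition 4.4 gives
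$$144\,C_n(\phi,\phi)\to1/\eta,$$
with root mean square error $O((\log n)^{-1/2})$.

The second example has three players, each responding to the product of the other two empirical distributions as in [11]. Take $\eta=1$ and give every player the reward $t\,\phi(x^1)\phi(x^2)\phi(x^3)$, where $t\in\mathbb R$. When $t=0$ all actions are independent and uniform. The sum that replaces $G_\infty$ in Proposition 2.1 then has expectation
$$\frac{t^2}{12}\sum_{k\ge1}\sum_{i<j}\mathbb E_0\big[\sigma_k^i(\phi)^2\sigma_k^j(\phi)^2\big]=\frac{t^2}{4}\sum_{k\ge1}\frac1{(12k)^2}<\infty .$$
Hence $\mathbb P_0\ll\mathbb P_t$ for every $t$. An estimator that equals $t$ almost surely under $\mathbb P_t$ must also equal $t$ almost surely under $\mathbb P_0$, so no estimator is almost surely correct at two values of $t$. Theorems 4.2 and 4.3 therefore both fail for three players.

## 7. Discussion

Stochastic approximation treats the sampling noise in the beliefs as an error which vanishes. We have shown that with two players it vanishes slowly enough to disclose the rewards, although the rate in Theorem 4.5 shows that the disclosure can be extremely slow.

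Two questions are left open. We have not shown that play reveals the game under every prior on the whole of $\Theta$. The proof of Theorem 4.3 uses finite dimension, and the proof of Theorem 4.2 also applies to single populations, where the statement is false. Also, outside the zero-sum case our estimators depend on the prior, and we have no rate of convergence.

## Appendix A. Variation of the beliefs

**Proof of Lemma 3.1.** Perturb a pair of probability measures by a sufficiently small element of the complexification of $\mathcal H^2$. The exponents $\theta^i\sigma^{-i}$ change by at most $1$, so the normalising integrals have real part bounded away from zero. Thus $L$ is holomorphic, bounded and Lipschitz on a neighbourhood of uniform radius of the pairs of probability measures. Picard iteration for (3.1) in complex time gives (i).

For (ii), we have
$$k\sigma_k=K\sigma_K+\sum_{j=K}^{k-1}L(\sigma_j)+N_k,\qquad k\,z(k/K)=K\sigma_K+\sum_{j=K}^{k-1}L(z(j/K))+O(1),$$
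where $N_k$ is a martingale with $N_K=0$ and bounded increments in $\mathcal H^2$. The conditional root mean square $d_k$ of $\|\sigma_k-z(k/K)\|$ therefore satisfies $Kd_k\le C\sqrt K+C\sum_{j=K}^{k-1}d_j$. Gronwall's inequality gives $d_k\le CK^{-1/2}$. For independent draws the two sums coincide, and the bound is immediate. □

**Proof of Theorem 3.2.** The claim is trivial for constant $\psi$, so we consider $\operatorname{Var}\psi>0$. Fix a player and omit the index $i$. For large $b$ put
$$K:=2^b,\qquad J=J_b:=\lceil b\log b\rceil,\qquad h:=\lfloor\rho K/(8J)\rfloor,\qquad t_j:=K+2jh .$$
Let $S_k:=k\sigma_k$ and $w_a:=\min(a,2h-a)/h$. For $0\le j<J$ define
$$Y_j:=h^{-3/2}\sum_{a=0}^{h-1}(S_{t_j+h+a}-S_{t_j+a})=h^{-1/2}\sum_{a=1}^{2h-1}w_a\,\delta_{x_{t_j+a}} .$$
Applying the Cauchy–Schwarz inequality to the first expression gives
$$\sum_{k=K}^{2K-1}\sigma_k(\psi)^2\ge\frac{h^2}{8K^2}\sum_jY_j(\psi)^2\ge\frac c{J^2}\sum_jY_j(\psi)^2 .\tag{A.1}$$

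Let $P(s)$ be the Taylor polynomial of $l(z(s))$ at $s=1$ of degree $b-1$. By Lemma 3.1(i), its error for $|s-1|\le\rho/4$ is at most $C4^{-b}$. Substitute
$$\delta_{x_{k+1}}=[\delta_{x_{k+1}}-l(\sigma_k)]+[l(\sigma_k)-P(k/K)]+P(k/K)$$
in the second expression for $Y_j$. This gives $Y_j=\xi_j+\zeta_j+\pi_j$, where the three terms have the following properties.

- The $\xi_j$ are martingale differences, and $\mathbb E\|\xi_j\|^4\le C$ by Burkholder's inequality in $\mathcal H$. Logit densities are bounded below and $\sum_aw_a^2\ge2h/3$, so $\mathbb E[\xi_j(\psi)^2\mid\mathcal F_{t_j}]\ge c\operatorname{Var}\psi$ for all $\psi\in H^1$.
- By Lemma 3.1(ii), $\mathbb E\|\zeta_j\|^2\le Ch/K\le C/J$.
- The term $\pi_j$ is a polynomial in $j$ of degree less than $b$.

Let $R$ be the orthogonal projection of $\mathbb R^J$ onto the polynomials of degree less than $b$. Since $(I-R)\pi(\psi)=0$, the Euclidean norms satisfy
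$$|\xi(\psi)|\le|Y(\psi)|+|R\xi(\psi)|+|\zeta(\psi)| .\tag{A.2}$$
Take suprema over the unit ball of $H^1$. Then $\mathbb E\sup|\zeta(\psi)|^2\le C$. If $f$ runs over an orthonormal basis of the range of $R$, then also
$$\mathbb E\sup|R\xi(\psi)|^2\le\sum_f\mathbb E\Big\|\sum_jf_j\xi_j\Big\|^2\le Cb=o(J).$$
Finally, by orthogonality of martingale differences, the Hilbert–Schmidt norm of
$$J^{-1}\sum_j\big(\xi_j\otimes\xi_j-\mathbb E[\xi_j\otimes\xi_j\mid\mathcal F_{t_j}]\big)$$
has mean square at most $C/J$. Combining these bounds with (A.1) and (A.2), we obtain random variables $\varepsilon_b\to0$ in probability such that
$$\sum_{k=2^b}^{2^{b+1}-1}\sigma_k(\psi)^2\ge\frac c{J_b}\big(\operatorname{Var}\psi-\varepsilon_b\|\psi\|^2_{H^1}\big)\qquad\text{for all }\psi\in H^1 .\tag{A.3}$$

Now $\sum_b1/J_b=\infty$. For fixed $\delta>0$, the share of $\sum_{b\le m}1/J_b$ that comes from indices with $\varepsilon_b>\delta$ has expectation tending to zero as $m\to\infty$. It follows that $\sum_{b:\,\varepsilon_b\le\delta}1/J_b=\infty$ almost surely, and this holds simultaneously for all rational $\delta>0$. Given $\psi$, choose $\delta<\operatorname{Var}\psi/\|\psi\|_{H^1}^2$ and sum (A.3) over these indices. □

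## Appendix B. Proof of Theorem 4.3

**Lemma B.1.** *Let $\Pi$ be a probability measure on a Euclidean space with compact support $S$. Let each $f_j:S\to\mathbb R$ be the sum of an affine function and a function with Lipschitz constant at most $\Lambda$. If the probability measures proportional to $e^{f_j}\Pi$ converge weakly to $\Pi$, then the oscillation of $f_j$ on $S$ tends to zero.*

**Proof.** Suppose the affine parts have unbounded oscillation on $S$. After subtracting constants and dividing by that oscillation, a subsequence converges to an affine function which is not constant on $S$. The tilted measures then concentrate near its maximisers in $S$. This contradicts their convergence to a measure with support $S$.

The $f_j$ are therefore uniformly Lipschitz on $S$. After constants are subtracted, every subsequence has a further subsequence with a uniform limit $f$. This limit satisfies $e^f\Pi\propto\Pi$, so it is constant on $S$. □

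**Proof of Theorem 4.3.** Give the subspace a Euclidean norm $|\cdot|$ and let $d$ be its dimension. We may assume that $\mu$ is supported in a closed ball $U$. Indeed, if $T_j$ is almost surely correct for $\mu$ conditioned on the ball of radius $j$, then $\lim_jT_j$ is almost surely correct for $\mu$. Constants may now depend on the subspace and on $U$. Write $\Pi^\omega$ for the weak limit of $\Pi_n$ along the history $\omega$.

*Step 1: the support of the posterior.* For fixed $\theta'\in U$ put
$$E_n(\theta,\theta'):=\tfrac12\big[\ell_n(\theta')-\ell_n(\theta)\big]+cG_n(\theta'-\theta).$$
For small $c$, the Hellinger estimate in (2.2) makes $e^{E_n}$ a $\mathbb P_\theta$-supermartingale. Hence $\mathbb P_\theta(E_n>(d+2)\log n)\le n^{-d-2}$. Also, $E_n$ has Lipschitz constant at most $Cn$ in $\theta'$. A union bound over a $1/n$-net of $U$ and the Borel–Cantelli lemma give $\sup_{\theta'\in U}E_n(\theta,\theta')=O(\log n)$ almost surely.

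Since $\Pi^\omega$ is the conditional law of $\theta$, the same property holds with $\Pi^\omega$-almost every $\theta'$ in the role of $\theta$. Adding $E_n(\theta,\theta')$ and $E_n(\theta',\theta)$ gives $G_n(\theta'-\theta)=O(\log n)$.

Let $N$ be the linear span of $\operatorname{supp}\Pi^\omega-\theta$. The set of $g$ with $G_n(g)=O(\log n)$ is a linear subspace, and so is closed. Therefore, almost surely,
$$G_n(g)=O(\log n)\quad\text{for all }g\in N.\tag{B.1}$$

Choose $b$ uniformly from $\{m,\dots,2m\}$, independently of everything else, and put $K:=2^b$. Limits and tightness below refer to $m\to\infty$. Let $\kappa$ be the maximum of $G_{2K}-G_K$ on the unit ball of $N$. Applying (B.1) to an orthonormal basis of $N$ shows that the average of $\kappa$ over $b$ is almost surely bounded in $m$. Hence $\kappa$ is tight.

*Step 2: reordering a block.* Define a law $\mathbb Q$ in the same way as $\mathbb P$, with one change: for $K<k\le2K$ the actions $x^i_k$ are drawn independently from $\bar l^i_k:=l^i(z((k-1)/K))$. By the chain rule, (2.2) and Lemma 3.1(ii), both $\mathrm{KL}(\mathbb P\|\mathbb Q)$ and $\mathrm{KL}(\mathbb Q\|\mathbb P)$ are at most $C$. So a sequence of events has probability tending to zero under one law if and only if it does under the other. In particular, tightness and convergence in probability transfer between the two laws. We now work under $\mathbb Q$.

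Put $h:=K/2$. Independently for each player $i$ and each $j\in\{K+1,\dots,K+h\}$, exchange the actions $a=x^i_j$ and $a'=x^i_{j+h}$ with probability
$$\frac{\bar l^i_j(a')\,\bar l^i_{j+h}(a)}{\bar l^i_j(a)\,\bar l^i_{j+h}(a')+\bar l^i_j(a')\,\bar l^i_{j+h}(a)}\ \ge c .$$
This is the rule of Barker [1]. It redraws the order of the two actions from its conditional law, so the old and new ordered pairs are exchangeable.

Let $\omega^1$, $\omega^2$ and $\omega^{12}$ be the histories obtained by making the exchanges for Player 1, for Player 2 and for both. The exchanges preserve $\sigma_{2K}$ and the law of the block, so each of these histories has the same law as $\omega$. Each also agrees with $\omega$ up to round $K$, and so has the same $\Pi_K$.

In a metric for weak convergence, the distance between $\Pi_K$ and $\Pi^\omega$ tends to zero in probability. The same is then true of the distance between $\Pi^{\omega^\bullet}$ and $\Pi^\omega$, for $\bullet\in\{1,2,12\}$. Moreover, the terms of (2.1) with $k\ge2K$ are unchanged, so
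$$\Pi^{\omega^\bullet}\propto e^{f^\bullet}\Pi^\omega,\qquad f^\bullet(\theta'):=\ell_{2K}(\theta';\omega^\bullet)-\ell_{2K}(\theta';\omega).$$

*Step 3: the functions $f^\bullet$ are nearly constant on the support.* Let $\nu_k:=\sigma_k(\omega^\bullet)-\sigma_k(\omega)$ and $D^2:=\sum_{k=K}^{2K-1}\|\nu_k\|^2$. By Lemma 3.1(ii), $D$ is tight. Omit the player indices. Up to a linear function of $\theta'$, the function $-f^\bullet$ is the sum over the players and over $K\le k<2K$ of
$$\Psi(\theta'\sigma_k+\theta'\nu_k)-\Psi(\theta'\sigma_k)-\Psi'(\theta\sigma_k)[\theta'\nu_k].$$
The derivative of this expression in a unit direction $g$ is
$$\big(\Psi'(\theta'\sigma_k+\theta'\nu_k)-\Psi'(\theta'\sigma_k)\big)[g\sigma_k]+\big(\Psi'(\theta'\sigma_k+\theta'\nu_k)-\Psi'(\theta\sigma_k)\big)[g\nu_k].$$
Since $\Psi'$ is integration against the logit density, (2.2) bounds its absolute value by
$$C\|\nu_k\|\big(\|g\sigma_k\|_2+\|(\theta'-\theta)\sigma_k\|_2+\|\nu_k\|\big).$$
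Sum over $k$ and use the Cauchy–Schwarz inequality. On the convex set $(\theta+N)\cap U$, the function $f^\bullet$ is then an affine function plus a function with Lipschitz constant $CD(\sqrt\kappa+D)$, and this constant is tight.

By Lemma B.1, for each $\Lambda$ and $\varepsilon$ there is $\delta>0$, depending on $\Pi^\omega$, such that any tilt of this form with constant at most $\Lambda$ that moves $\Pi^\omega$ by less than $\delta$ has oscillation below $\varepsilon$. The law of $\Pi^\omega$ under $\mathbb P$ does not depend on $m$, so $1/\delta$ is tight. By Step 2, the oscillation of each $f^\bullet$ on $\operatorname{supp}\Pi^\omega$ therefore tends to zero in probability.

*Step 4: the mixed difference.* Let $\Gamma:=f^{12}-f^1-f^2$. Let $\alpha_j$ and $\beta_j$ be the changes in $\delta_{x^1_j}$ and $\delta_{x^2_j}$ caused by the exchanges. The changes at round $j+h$ are then $-\alpha_j$ and $-\beta_j$. The terms $\Psi$ cancel from $\Gamma$, and the remaining terms of (2.1) give
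$$\Gamma(g)=\sum_{j,k=K+1}^{K+h}\big[a_{jk}\,g^1(\alpha_j,\beta_k)+a_{kj}\,g^2(\beta_k,\alpha_j)\big],\qquad a_{jk}:=\begin{cases}1/(j-1),&k<j,\\-1/(j+h-1),&k\ge j.\end{cases}$$

Condition on $b$, $\theta$ and $\mathcal F_K$. The $\alpha_j$ and $\beta_k$ are then independent and symmetrically distributed. There are $h^2$ summands, each of size $O(|g|/K)$, so Khintchine's inequality for bilinear forms gives
$$\mathbb E\,\Gamma(g)^4\le C|g|^4 .\tag{B.2}$$

For a lower bound, put $\tilde g^i(x,y):=g^i(x,y)-\int g^i(x,y')\,dy'$. The summands are orthogonal, and the densities and exchange probabilities are bounded below. Also, for independent uniform $x,x',y,y'$, the mean square of $F(x,y)-F(x',y)-F(x,y')+F(x',y')$ is four times the squared norm of $F$ centred in both variables. Hence, for large $K$,
$$\mathbb E\,\Gamma(g)^2\ge c\sum_{k<j}\iint\Big[\frac{\tilde g^1(x,y)}{j-1}-\frac{\tilde g^2(y,x)}{k+h-1}\Big]^2dx\,dy\ge c\|\tilde g\|_2^2 .\tag{B.3}$$
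The last step holds because the $2\times2$ matrix of this quadratic form converges to the Gram matrix of $1/s$ and $-1/(t+\frac12)$ on $\{1<t<s<\frac32\}$, and these two functions are linearly independent.

Finally, let $g_K$ and $g_\infty$ be the means of $\Pi_K$ and $\Pi^\omega$, each minus $\theta$. Since $\theta\in\operatorname{supp}\Pi^\omega$ almost surely and $\Gamma$ is linear, Step 3 gives $\Gamma(g_\infty)\to0$ in probability. The norm of $\Gamma$ is tight by (B.2), and $g_K-g_\infty\to0$ in probability. So $\Gamma(g_K)\to0$ in probability as well.

But $g_K$ is bounded and is fixed by the conditioning. By (B.2), (B.3) and the Paley–Zygmund inequality, on the event $\|\tilde g_K\|_2\ge\varepsilon$ we have $|\Gamma(g_K)|\ge c\varepsilon$ with conditional probability at least $c\varepsilon^4$. Thus $\tilde g_K\to0$ in probability, and $\tilde g_\infty=0$ $\mathbb P$-almost surely.

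Each $g_\infty^i$ therefore depends only on its first argument, so $G_n(g_\infty)=n\|g_\infty\|_2^2$. As $g_\infty\in N$, (B.1) forces $g_\infty=0$. The game thus equals the mean of $\Pi^\omega$ almost surely. □

## Appendix C. Estimation of zero-sum games

Let $p_k\propto p\,e^{v(\cdot,\sigma_k^2)}$ and $q_k\propto q\,e^{-v(\sigma_k^1,\cdot)}$ be the strategies used in round $k+1$. Since $v(p,\cdot)=v(\cdot,q)=0$,
$$V_k:=\mathrm{KL}(p\|p_k)+\mathrm{KL}(q\|q_k)=\log\int p\,e^{v(\cdot,\sigma^2_k)}+\log\int q\,e^{-v(\sigma^1_k,\cdot)} .$$
Leonardos et al. [9] use this Lyapunov function for deterministic dynamics in finite games.

**Lemma C.1.** *For all integers $j,k\ge1$, $\mathbb EV_k^j\le C_jk^{-j}$, where $C_j$ depends only on $j$ and $M$.*

**Proof.** Taylor expansion gives
$$V_{k+1}=V_k+\frac{m_{k+1}-v(p_k,\sigma_k^2)+v(\sigma^1_k,q_k)}{k+1}+O(k^{-2}),$$
where $m_{k+1}:=v(p_k,y_{k+1})-v(x_{k+1},q_k)$. This has conditional mean zero, and $|m_{k+1}|\le C\sqrt{V_k}$ by (2.2). Again by (2.2),
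$$v(p_k,\sigma_k^2)-v(\sigma^1_k,q_k)=V_k+\mathrm{KL}(p_k\|p)+\mathrm{KL}(q_k\|q)\ge(1+c)V_k ,$$
where we may take $c\le1$. Raise the resulting bound on $V_{k+1}$ to the power $j$, and assume the lemma for smaller powers. This yields
$$\mathbb EV_{k+1}^j\le\Big(1-\frac{1+c}{k+1}\Big)^j\mathbb EV_k^j+C_j'k^{-j-1}.$$
Since $j(1+c)>j$, this recursion implies the claim. □

**Proof of Proposition 4.4.** Consider pairs $f=(f^1,f^2)$ of bounded Borel functions with $p(f^1)=q(f^2)=0$. Give them the inner product $\langle\cdot,\cdot\rangle$ of $L^2(p)\oplus L^2(q)$. Put
$$X_k(f):=f^1(x_k)+f^2(y_k),\qquad Z_k(f):=\sigma_k^1(f^1)+\sigma_k^2(f^2),$$
$$Af:=\Big(-\int v(\cdot,y)f^2(y)q(y)\,dy,\ \int v(x,\cdot)f^1(x)p(x)\,dx\Big).$$
The operator $A$ preserves this space of pairs, is skew-adjoint, and satisfies $\|Af\|_\infty\le C\|f\|_2$. Expanding the exponentials in $p_k$ and $q_k$ gives
$$\mathbb E[X_{k+1}(f)\mid\mathcal F_k]=Z_k(Af)+O(\|f\|_\infty V_k).\tag{C.1}$$
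This conditional mean is also $O(\|f\|_2\sqrt{V_k})$, and the conditional variance is $O(\|f\|_2^2)$. Split $kZ_k(f)$ into a martingale and a sum of conditional means. Lemma C.1 and the Burkholder–Rosenthal inequality then give
$$\mathbb EZ_k(f)^2\le C\|f\|_2^2/k,\qquad\mathbb EZ_k(f)^4\le C\big(\|f\|_2^4/k^2+\|f\|_\infty^4/k^3\big).\tag{C.2}$$

Put $|f|:=\|f\|_2+\|f\|_\infty/\log n$. Sums below run over $\sqrt n\le k<n$, and in this range $\mathbb EZ_k(f)^4\le C|f|^4/k^2$. Write $O_2(a)$ for a random variable with root mean square at most $Ca$. By (C.1),
$$\sum_kX_{k+1}(f)Z_k(g)=\sum_kZ_k(Af)Z_k(g)+O_2(\sqrt{\tau_n}\,|f||g|).\tag{C.3}$$
Indeed, the martingale part has variance at most $C\tau_n|f|^2|g|^2$. By Lemma C.1, the remainder in (C.1) contributes $O_2(|f||g|\log n\sum_kk^{-3/2})$.

Next let $W_k:=kZ_k(f)Z_k(g)$. Direct calculation gives
$$\tfrac{k+1}k(W_{k+1}-W_k)=X_{k+1}(f)Z_k(g)+Z_k(f)X_{k+1}(g)-Z_k(f)Z_k(g)+\tfrac1kX_{k+1}(f)X_{k+1}(g).$$
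Since $W_k=O_2(|f||g|)$, summation by parts shows that the left side sums to $O_2(|f||g|)$. The product $X_{k+1}(f)X_{k+1}(g)$ is $O(\|f\|_\infty\|g\|_\infty)$, and its conditional mean is $\langle f,g\rangle+O(\|f\|_\infty\|g\|_\infty\sqrt{V_k})$. So the last term sums to $\tau_n\langle f,g\rangle+O_2(|f||g|)$. Using (C.3) twice, we obtain
$$\sum_k\big[Z_k(f)Z_k(g)-Z_k(Af)Z_k(g)-Z_k(f)Z_k(Ag)\big]=\tau_n\langle f,g\rangle+O_2(\sqrt{\tau_n}\,|f||g|).$$

Apply this to $f_t:=e^{tA}f$ and $g_t:=e^{tA}g$, multiply by $e^{-t}$, and integrate over $t\ge0$. Each bracket becomes the derivative of $-e^{-t}Z_k(f_t)Z_k(g_t)$. Skew-adjointness gives $\langle f_t,g_t\rangle=\langle f,g\rangle$, and together with the bound on $A$ it gives $|f_t|\le C(1+t)|f|$. Hence
$$\sum_kZ_k(f)Z_k(g)=\tau_n\langle f,g\rangle+O_2(\sqrt{\tau_n}\,|f||g|).\tag{C.4}$$

Neither $C_n(\phi,\psi)$ nor its claimed limit changes when constants are added to $\phi$ and $\psi$. So we may centre them, and take $f=(\phi,0)$ and $g=(0,\psi)$ with $|f|,|g|\le C$. By (C.2), the terms of $\tau_nC_n(\phi,\psi)$ that involve $\sigma_n$ total $O_2(1)$. Then (C.3) and (C.4) give
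$$\tau_nC_n(\phi,\psi)=\tau_n\langle Af,g\rangle+O_2(\sqrt{\tau_n}).$$
Since $\langle Af,g\rangle=\iint\phi\psi\,vpq$ and $\tau_n\asymp\log n$, the result follows. □

**Proof of Theorem 4.5.** Let $m:=\lceil(\log n)^{1/4}\rceil$. Let $\phi_1,\dots,\phi_m$ be the indicators of $m$ equal subintervals of $[0,1]$, multiplied by $\sqrt m$. Put
$$\hat w(x,y):=\sum_{a,b}C_n(\phi_a,\phi_b)\phi_a(x)\phi_b(y).$$
The function $w:=vpq$ has Lipschitz constant at most $C$, so Proposition 4.4 gives
$$\mathbb E\|\hat w-w\|_2^2\le C\big(m^2/\log n+m^{-2}\big)\le C(\log n)^{-1/2}.$$
Let $\hat p$ and $\hat q$ be the histograms of the actions on the same subintervals, truncated to $[e^{-2M},e^{2M}]$. By (C.2), their mean square errors are at most $C(m/n+m^{-2})$. Let $\hat u$ be $\hat w/(\hat p\hat q)+\log\hat p-\log\hat q$, minus its mean. The upper bound now follows from (4.1).

For the lower bound, let $\chi(t):=\sin(2\pi t)\mathbf 1_{[0,1]}(t)$ and
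$$g_{ab}(x,y):=\frac\varepsilon m\,\chi(mx-a)\,\chi(my-b),\qquad0\le a,b<m.$$
These functions are orthogonal, and $\|g_{ab}\|_2^2=\varepsilon^2/(4m^4)$. For small $\varepsilon$, the sum of any subset of them lies in $\mathcal Z_M$ and has the uniform pair as a logit equilibrium.

If two such sums differ by one term $g_{ab}$, then by (2.2) and the first bound in (C.2) the divergence between their laws on $\mathcal F_n$ is at most
$$C\|g_{ab}\|_2^2\sum_{1\le k<n}\frac1k\le C\varepsilon^2 .$$
For small fixed $\varepsilon$, these laws are therefore within $1/2$ in total variation. By Assouad's lemma [17, Theorem 2.12], any rule for guessing the subset misclassifies at least $m^2/4$ of the terms in expectation, for some subset. By orthogonality, any estimator then has worst case mean square error at least $cm^2\cdot m^{-4}\ge c(\log n)^{-1/2}$. □

## Appendix D. Proof of Theorem 5.1

Singularity follows from the single population form of Corollary 3.3. For absolute continuity we work under $\mathbb P_{\theta_*}$. Put $S_n:=\sum_{k\le n}e(x_k)$, and for $a\in\mathbb R^2$ let
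$$F(a):=\log\int_0^1\exp(a\cdot e(x))\,dx=\log\sum_{j\ge0}\frac{(|a|^2/2)^j}{(j!)^2}.$$
The series shows that $F(a)=|a|^2/2+O(|a|^4)$ and that $a\cdot\nabla F(a)\le|a|^2$. The conditional mean of $e(x_{n+1})$ is $\nabla F(2S_n/(3n))$, and $|e|^2=2$. Hence
$$\mathbb E\big[|S_{n+1}|^2+6(n+1)\mid\mathcal F_n\big]\le\Big(1+\frac4{3n}\Big)\big(|S_n|^2+6n\big).$$
By supermartingale convergence, $|S_n|=O(n^{2/3})$ almost surely. From now on, implied constants may depend on the history but not on $n$ or $w$.

Let $s_k:=w\cdot S_k$ and $W_k:=s_k^2/k$. Since $\sum_k|S_k/k|^4<\infty$,
$$\begin{aligned}\ell_n(\theta_w)-\ell_n(\theta_*)&=\sum_{k=1}^{n-1}\Big[-\frac{s_k(s_{k+1}-s_k)}{3k}+\frac{s_k^2}{6k^2}\Big]+O(1)\\&=\frac16\sum_{k=1}^{n-1}\Big[\frac{(w\cdot e(x_{k+1}))^2}k-\Big(1+\frac1k\Big)(W_{k+1}-W_k)\Big]+O(1).\end{aligned}$$
The bounded matrices $e(x_{k+1})e(x_{k+1})^{\top}-I$ have conditional mean $O(k^{-1/3})$, so their sum with weights $1/k$ converges almost surely. Also, $W_{k+1}-W_k=O(k^{-1/3})$. Therefore
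$$\ell_n(\theta_w)-\ell_n(\theta_*)=\frac16\Big[\log n-\frac{(w\cdot S_n)^2}n\Big]+O(1).\tag{D.1}$$

Let $R_n$ be the density of $\bar{\mathbb P}$ with respect to $\mathbb P_{\theta_*}$ on $\mathcal F_n$. It is the average over $w$ of the exponential of (D.1). The vectors with $|w\cdot S_n|\le\sqrt n$ make up a fraction at least $\frac12\min(1,\sqrt n/|S_n|)$ of the circle, and this is at least a positive multiple of $n^{-1/6}$. On these vectors the exponential is at least a positive multiple of $n^{1/6}$.

So $\lim_nR_n>0$ almost surely. This limit is the density of the part of $\bar{\mathbb P}$ that is absolutely continuous with respect to $\mathbb P_{\theta_*}$. It follows that $\mathbb P_{\theta_*}\ll\bar{\mathbb P}$.

If a function $T$ revealed the game under the stated prior, then $\bar{\mathbb P}(T=\theta_*)=0$ and $\mathbb P_{\theta_*}(T=\theta_*)=1$. This contradicts absolute continuity. □

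## References

[1] A.A. Barker, Monte Carlo calculations of the radial distribution functions for a proton–electron plasma, Aust. J. Phys. 18 (1965) 119–133.

[2] B. Bercu, L. Laulin, How to estimate the memory of the elephant random walk, Commun. Stat. Theory Methods 53 (2024) 2578–2598.

[3] C. Borell, Convex measures on locally convex spaces, Ark. Mat. 12 (1974) 239–252.

[4] N. Christopeit, M. Massmann, Estimating structural parameters in regression models with adaptive learning, Econom. Theory 34 (2018) 68–111.

[5] D. Fudenberg, D. Kreps, Learning mixed equilibria, Games Econ. Behav. 5 (1993) 320–367.

[6] J. Hofbauer, W. Sandholm, On the global convergence of stochastic fictitious play, Econometrica 70 (2002) 2265–2294.

[7] R. Lahkar, F. Riedel, The logit dynamic for games with continuous strategy sets, Games Econ. Behav. 91 (2015) 268–282.

[8] T.L. Lai, C.Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, Ann. Stat. 10 (1982) 154–166.

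[9] S. Leonardos, G. Piliouras, K. Spendlove, Exploration-exploitation in multi-agent competition: convergence with bounded rationality, Adv. Neural Inf. Process. Syst. 34 (2021).

[10] D. Nekipelov, V. Syrgkanis, É. Tardos, Econometrics for learning agents, in: Proc. 16th ACM Conference on Economics and Computation, 2015, pp. 1–18.

[11] S. Perkins, D.S. Leslie, Stochastic fictitious play with continuous action sets, J. Econ. Theory 152 (2014) 179–213.

[12] S. Perkins, P. Mertikopoulos, D.S. Leslie, Game-theoretical control with continuous action sets, arXiv:1412.0543, 2014.

[13] P.C.B. Phillips, T. Magdalinos, Inconsistent VAR regression with common explosive roots, Econom. Theory 29 (2013) 808–837.

[14] H. Rootzén, J. Sternby, Consistency in least-squares estimation: a Bayesian approach, Automatica 20 (1984) 471–475.

[15] T.C. Salmon, An evaluation of econometric models of adaptive learning, Econometrica 69 (2001) 1597–1628.

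[16] A.N. Shiryaev, Probability, second ed., Springer, 1996.

[17] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
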